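# Human-Assisted Graph Search in Few Phases: Keeping Up with the Best Strategy, Even When Humans Err

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Human-assisted graph search locates an unknown node of an $n$-node directed acyclic graph by asking people reachability questions. Questions are posted in phases, and every phase is slow. Parameswaran et al. analyzed one phase, and left open several phases, prior distributions and wrong answers. We treat all three for a single target.

Suppose that some strategy with $r$ phases, $k$ questions per phase and $K$ questions in total finds each target with probability $2/3$. We compute strategies that use *the same $r$ phases* and exceed both budgets by only a small factor. For arbitrary known, independent noise and error probability $\delta$, the factor is $O(\log(n/\delta))$, with running time polynomial for each fixed $r$. It is $O(\log n\log(1/\delta))$ with running time polynomial in the input and $K$, for all $r$. For exact answers we obtain an error-free strategy with factor $O(\log n)$, deterministically and in polynomial time for all $r$. At error $0$ or $n^{-2}$, beating the logarithmic approximation factor is NP-hard for every fixed $r$.

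## 1. INTRODUCTION

A crowd charges for every question, and it makes the requester wait for every batch of questions. Parameswaran, Das Sarma, Garcia-Molina, Polyzotis and Widom [1] introduced *human-assisted graph search*, or HumanGS, as a setting in which to optimize such interactions. A target node is hidden in a DAG, and a question at a node asks whether the target is reachable from it. Their analysis concerns a single batch. Their experiments show large savings from a few successive batches, or *phases*. They leave the theory of this hybrid model to future work, along with priors on the target and resilience to errors.

With exact answers, the two extremes are understood. Both one-phase search [2] and fully sequential search [3] have logarithmic approximations. In between, the known guarantees for $r$ phases compare against the sequential optimum, and they lose roughly $n^{1/r}$ [4]. That comparison says little about the best use of $r$ phases on a given graph.

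EXAMPLE 1.1. *Consider two taxonomies with $n=2^d$ categories. The first contains every combination of $d$ attributes, and each edge adds one attribute. The second is a path. Sequential search takes $d$ questions on both. With two phases, the first still takes $d$ questions, while the second takes $\Theta(\sqrt n)$. A general guarantee relative to the sequential optimum must therefore permit about $\sqrt n$ questions on both.* □

We compete with the best strategy that has the same number of phases. The difficulty is that a lost phase cannot be made up later. We cannot compute the first batch of an optimal strategy, so we do not see the answers on which its second batch depends. With noise, we would not see the same answers even if we asked the same questions.

Our approach is to imagine running the optimal strategy on *predicted* answers. The prediction for a phase may be made after our own answers for that phase have arrived. A poor prediction can then be charged to information gained about the target. Only $\log n$ bits can be gained over all phases together, so the loss does not grow with $r$.

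Our contributions are the following:

- We define search in phases and prove the lemma on predicted answers that underlies all our algorithms. (Sections 2 and 3)
- For known independent noise and a given prior, we show that one myopic strategy, with logarithmically larger budgets, simulates every $r$-phase strategy up to any constant error. It does so for all $r$ at once. (Section 4.1)
- For the same noise model, we reach error $n^{-2}$ on every target with overhead $O(\log n)$. The constant is independent of $r$, and the time is polynomial for fixed $r$. (Section 4.2)
- For exact answers, we reach zero error and overhead $O(\log n)$ in deterministic polynomial time, with $r$ part of the input. We prove a matching hardness result. (Section 5)

## 2. APPLICATIONS AND DIMENSIONS

- **Categorization under a deadline.** Items must be placed in a taxonomy, and there is time for only $r$ trips to the crowd.
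- **Confusable categories.** Workers mistake some categories for others, so error rates depend on both the question and the target.
- **Diagnosis and experiment design.** Our algorithms use only the table of answer distributions. They apply to any problem with at most $n$ hypotheses and $n$ unit-cost tests. In Section 5 the tests must be binary.

These applications suggest three dimensions.

**Dimension 1: Noisy/Exact.** Answers follow known distributions, or they are always correct.

**Dimension 2: Prior/Worst-Case.** Success is averaged over a distribution of targets, or it is required for each target.

**Dimension 3: Per-Phase/Total.** The budget limits each batch, or the whole search. Our results respect both kinds of budget simultaneously.

## 3. THE PHASED HumanGS PROBLEM

Let $G=(V,E)$ be a DAG with $n$ nodes, one of which is the target. For a nonnegative vector $x$, we write $|x|$ for the sum of its entries.

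DEFINITION 3.1 (ASKING A QUESTION). *If the target is $v$, asking node $q$ returns a sample from a known distribution $P_v^q$ on a finite set of answers. Given $v$, all samples are independent, including those of repeated questions. In the Exact variant, the answer is YES if $v$ is reachable from $q$ (including $v=q$), and NO otherwise.*

The Noisy variant places no other condition on the distributions, which are given as rational numbers.

DEFINITION 3.2 (STRATEGY). *An $(r,k,K)$-strategy asks $r$ batches of questions and then produces an output. Each batch may depend on earlier answers and on random choices. Each batch has at most $k$ questions, and all batches together have at most $K$.*

We require these limits, and any limit on the output, to hold on every sequence of answers. This loses nothing, since a strategy can stop when it sees an impossible sequence.

As in [1], it may suffice to narrow the target down to a short list.

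DEFINITION 3.3 (FEASIBILITY AND OVERHEAD). *An instance with parameters $(r,k,K,b)$ is* feasible *if some $(r,k,K)$-strategy outputs at most $b$ nodes and, for each target, includes it with probability at least $2/3$.*

*A* solution with overhead $\alpha$ and error $\delta$ *is an $(r,\alpha k,\alpha K)$-strategy that outputs at most $2b-1$ nodes and misses each target with probability at most $\delta$.*

We assume $1\le k\le K$, $n\ge 2b$ and $\delta\le1/3$. The main case is $b=1$, in which both strategies name a single node. Any budgets that allow error $\delta$ are feasible, so the overhead then bounds the approximation ratio.

A *reference* $h$ assigns an answer distribution $h^q$ to each question $q$. Every node $u$ is a reference, through $P_u^q$. We measure disagreement by the squared Hellinger distance
$$D_q(v,h)=1-\sum_{o}\sqrt{P_v^q(o)\,h^q(o)}.$$
For deterministic answers, this is $1$ if the answers differ and $0$ otherwise.

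DEFINITION 3.4 (REHEARSAL). *Given an $(r,k,K)$-strategy $\sigma$ and references $h_1,\dots,h_r$, the* rehearsal *runs $\sigma$ with the answers of phase $t$ drawn independently from $h_t$. Let $x_t(q)$ be the expected number of times that it asks $q$ in phase $t$. The* deviation *of node $v$ is*
$$L(v)=\sum_{t=1}^r\sum_q x_t(q)\,D_q(v,h_t).\tag{1}$$

Note that $|x_t|\le k$ and $\sum_t|x_t|\le K$. Crucially, $x_t$ depends only on $h_1,\dots,h_{t-1}$.

LEMMA 3.5 (REHEARSAL). *Let $\gamma=1/3456$. The following hold for all references $h_1,\dots,h_r$.*

*(a) For $0<a<1$, the output of the rehearsal is within total variation distance $L(v)/a+\sqrt{2a}$ of the output of $\sigma$ on target $v$.*

*(b) If $\sigma$ witnesses feasibility, then every set of at least $2b$ nodes has average deviation at least $\gamma$.*

The proof is in Appendix A. Our algorithms never know $\sigma$; rehearsals occur only in the analysis.

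### 3.1 Summary of Results and Outline

| Variant | Error | Overhead | Running time | Result |
|---|---|---|---|---|
| Noisy, Prior of entropy $H$ | optimum $+\,\varepsilon$ | $O((H+1)/\varepsilon^4)$ | poly(input, $K$, $1/\varepsilon$) | 4.1 |
| Noisy, Worst-Case | $\delta$ | $O(\log n\log\frac1\delta)$ | poly(input, $K$, $\log\frac1\delta$) | 4.2 |
| Noisy, Worst-Case, $r\le n$ | $\delta$ | $O(\log\frac n\delta)$ | $n^{O(r)}$ poly(input, $K$, $\log\frac1\delta$) | 4.3 |
| Exact, Worst-Case | $0$ | $O(\log n)$ | poly($n$), deterministic | 5.1 |

**Table 1: Summary of results. No algorithm uses an extra phase.**

Sections 4 and 5 follow Dimension 1. Proofs that are not given there are in the appendix.

## 4. NOISY ANSWERS

### 4.1 Noisy-Prior

The hybrid method of [1] plans each phase without looking ahead. We show that this is justified on average, provided that each phase maximizes information.

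THEOREM 4.1 (MYOPIC PHASES SUFFICE). *Let the target be drawn from a known prior of entropy at most $H$, and let $0<\varepsilon<1$. Given $k$ and $K$, Algorithm 1 asks at most $\alpha k$ questions per phase and $\alpha K$ in total, where $\alpha=O((H+1)/\varepsilon^4)$. It runs in time polynomial in the input, $K$ and $1/\varepsilon$.*

*For every $r$ and every $(r,k,K)$-strategy $\sigma$, the first $r$ phases of Algorithm 1 suffice to generate an output whose joint distribution with the target is within total variation distance $\varepsilon$ of that of $\sigma$.*

**Algorithm 1: Noisy-Prior.** Put $\theta=\varepsilon^3/(512K)$ and $m=\lceil512k(H+1)/\varepsilon^3\rceil$. Information is measured in nats. Begin each phase with an empty batch.

1. The *gain* of $q$ is the mutual information between the target and a fresh answer to $q$. It is computed under the current posterior, conditionally on the still unseen answers to the batch. Estimate all gains within $\theta/4$ by simulation.
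2. If the batch has fewer than $m$ questions and the largest estimate exceeds $\theta$, add that question and return to step 1.
3. Halt if the batch is empty or would bring the total above $8(H+1)/(\varepsilon\theta)$. Otherwise ask it and update the posterior.

The algorithm knows neither $r$ nor the purpose of the search. For any criterion of success, the best decision under its posterior does at least as well as the simulated output. In particular, after $r$ phases its $b$ most probable nodes succeed within $\varepsilon$ as often as the $b$-node list of any $(r,k,K)$-strategy.

The proof, in Appendix B.1, rehearses $\sigma$ on the posterior predictions. Boosting then removes the prior (Appendix B.2).

COROLLARY 4.2 (EVERY TARGET, POLYNOMIAL TIME). *For every feasible Noisy instance, a solution with error $\delta$ and overhead $O(\log n\log(1/\delta))$ can be computed and run in randomized time polynomial in the input, $K$ and $\log(1/\delta)$.*

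### 4.2 Noisy-Worst-Case

For $\delta=n^{-2}$, the corollary loses $\log^2n$. Planning ahead turns the product of logarithms into a sum.

THEOREM 4.3 (HIGH CONFIDENCE). *For every feasible Noisy instance with $r\le n$, a solution with error $\delta$ and overhead $O(\log(n/\delta))$ can be computed and run in time $n^{O(r)}$ times a polynomial in the input, $K$ and $\log(1/\delta)$. The constant in the overhead is absolute.*

**Algorithm 2: Noisy-Worst-Case.**

1. Find nonnegative vectors $x_t(u_1,\dots,u_{t-1})$, one for each $t\le r$ and each sequence of $t-1$ nodes. For every sequence $u_1,\dots,u_r$, they must satisfy:
   - $|x_t|\le k$ for all $t$, and $\sum_t|x_t|\le K$;
   - with $h_t=u_t$ in (1), every set of $2b$ nodes has average deviation at least $\gamma$.
2. Put $\lambda=\lceil(2/\gamma)\ln(8n/\delta)\rceil$. In phase $t$, ask each $q$ an independent Poisson number of times, with mean $\lambda x_t(u_1,\dots,u_{t-1})(q)$. Abort if this would exceed $3\lambda k$ questions in the phase or $3\lambda K$ in total.
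3. After phase $t$, draw a node $u_t$ with probability proportional to the square root of its likelihood on all answers so far.
4. After phase $r$, output the $2b-1$ nodes of smallest deviation.

Step 1 is a linear program, and Lemma 3.5(b) shows that it is feasible. Appendix B.3 bounds the deviation of the true target with one martingale that spans all phases.

## 5. EXACT ANSWERS

With exact answers, we can remove both the error and the exponential dependence on $r$.

THEOREM 5.1 (ANY NUMBER OF PHASES). *A deterministic algorithm computes, for every feasible Exact instance, a deterministic solution with error $0$ and overhead $O(\log n)$. Its running time is polynomial in $n$. Neither the polynomial nor the constant depends on $r$, $k$, $K$ or $b$.*

Fix a strategy $\sigma$ that witnesses feasibility. It need not repeat a question or wait through an empty phase. We may therefore assume
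$$k\le K\le\min(n,rk),\qquad r\le K,\qquad x_t(q)\le1.$$
We identify each node $v$ with its vector of answers $v(q)$. The *majority reference* of a set of nodes gives each question the answer that is most common in the set.

Put $\ell=\lceil\log_2n\rceil$. If $r\ge\ell$, repeated halving proves the theorem (Appendix C.1). From now on, $r<\ell$.

We cannot list all sequences of references, and the sequences that matter depend on the batches that we are trying to choose. We therefore maintain a tentative strategy and improve it in steps. Changing an early batch can invalidate everything learned about later phases. The construction below bounds this wasted work.

### 5.1 Exact: The Tentative Strategy

The tentative strategy is a tree of *states*. A state has a phase in $\{1,\dots,r+1\}$, a set of nodes called its *population*, and the majority reference of that population. A state $z$ in phase at most $r$ also has a set $S_z$ of questions.

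States are grouped into *modules*. Put $B=32\ell$. A module with population $C$, size $N=|C|$ and first phase $s$ is built as follows.

- Start with $C$ as the only *part*. While some question $q$ has more than $N/B$ members of some part giving each answer, split that part by $q$ and call $q$ a *splitter*.
- Create a *head* state with phase $s$ and population $C$.
- For every part $A$ and every $t$ with $s<t\le r+1$, create a state $(A,t)$ with phase $t$ and population $A$.

Every part has more than $N/B$ members, so there are fewer than $B$ parts and fewer than $B$ splitters. The answers to the splitters determine the part. The root module has population $V$ and first phase $1$.

The search starts at the head of the root module. At a state $z$ in phase $t\le r$, it asks $S_z$, together with the splitters if $z$ is a head. Let $X$ be the set of members of $z$'s population that agree with the answers of this phase. Let $N$ be the size of $z$'s module.

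- If $|X|>N/B$, the search *stays*. It moves to $(A,t+1)$, where $A$ is the part containing $X$.
- Otherwise it *exits*. It moves to the head of a child module of $z$ whose population $C'$ satisfies $X\subseteq C'$ and $|C'|<2|X|$. If there is no such child, we create one with population $X$ and first phase $t+1$.

The *route* of $v$ is the sequence $z_1,\dots,z_{r+1}$ of states visited on target $v$. Along a route, $h_t$ denotes the reference of $z_{t+1}$.

The life of each module is divided into *epochs*. Within an epoch, its sets $S_z$ only grow. At the end of an epoch they are emptied, and all modules below it are deleted.

LEMMA 5.2 (STRUCTURE). *(a) On the route of $v$, the reference $h_t$ agrees with $v$ on $S_{z_t}$.*

*(b) Consider the children of one state that contain $v$, in order of creation within one epoch. The first has size at most $N/B$, and each later one has at most half the size of its predecessor.*

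PROOF. (a) Within a part, each question has an answer given by at most $N/B$ members. If the search stays, the common answer of $X$ is given by more than $N/B$ members, so it is the majority answer. If the search exits, $X$ is a strict majority of $C'$.

(b) Each such child was the set $X$ of $v$ at its creation, and these sets only shrink within an epoch. An earlier child would have been reused unless it were at least twice as large. □

In particular, the child used at an exit is unique.

### 5.2 Exact: Learning the Batches

Each state $z$ in phase at most $r$ has *weights* $y_z(q)$, initially $1/n$. They are retained from one epoch of its module to the next.

The state also has *intensities* $Y_z(q)$. At the start of each epoch, these are reset to $0$ and then raised one at a time to $y_z(q)$. Whenever $Y_z(q)$ is raised, we decide whether to add $q$ to $S_z$. Lemma 5.3 supplies the rule.

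A module of size $N$ has learning rate $\eta=1/(2N^6)$ and epoch length $T=kN^6$. Large modules thus change slowly, which gives their descendants time to learn.

**Algorithm 3: Exact.** Compute the routes of all nodes, creating modules as needed. Then apply the first case that fits, and repeat.

1. *Demotion.* Suppose that some route has a state with $|y_z|>3k$, or has $\sum_{t\le r}|y_{z_t}|>3K$. In the first case put $p_t=1/k$ at that state and $p_t=0$ elsewhere. Otherwise put $p_t=1/K$ for all $t\le r$. Multiply each $y_{z_t}$ by $1-\eta p_t$.
2. *Promotion.* Suppose that a set $W$ of at least $2b$ nodes gives identical answers in all phases. On their common route, let $a_t(q)$ be the fraction of $W$ that disagrees with $h_t$ on $q$. Multiply $y_{z_t}(q)$ and $Y_{z_t}(q)$ by $1+\eta a_t(q)$, for all $t\le r$ and all $q$.
3. Otherwise, output the tentative strategy. Its final list consists of the nodes that agree with all answers.

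Each state uses the rate $\eta$ of its own module. A demotion or promotion is a *step*, and it counts as a step of every module met by the route. A module starts a new epoch after every $T$ of its steps.

The demotions of one epoch multiply a weight by at least $(1-\eta/k)^T\ge1/2$. Hence
$$y_z(q)\le Y_z(q)\le2y_z(q).\tag{2}$$
Put $U_0=64B\ell^2kn^6/\gamma$, which is polynomial in $n$.

LEMMA 5.3 (ROUNDING). *There are a value $\lambda=O(\log n)$ and a deterministic polynomial-time rule for the decisions with the following property. During the first $U_0+1$ iterations, whenever the routes have been computed, the route of each node $v$ satisfies*
$$\sum_{t\le r}\sum_q y_{z_t}(q)\,D_q(v,h_t)\le\gamma/4\qquad\text{and}\qquad|S_{z_t}|\le3\lambda|y_{z_t}|+\lambda\quad(t\le r).$$

LEMMA 5.4 (TERMINATION). *On a feasible instance, Algorithm 3 stops after at most $U_0$ steps.*

The proofs are in Appendices C.2 and C.3. Intuitively, at a promotion our weights give $W$ deviation at most $\gamma/4$, while the rehearsal gives it at least $\gamma$. The weights therefore move toward those of the rehearsal. The clocks ensure that deleted modules waste only a fraction of this progress.

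PROOF OF THEOREM 5.1. At termination no promotion applies, so every final list has at most $2b-1$ nodes. No demotion applies either. Thus each phase asks at most $B+\lambda+9\lambda k$ questions, and each route asks at most $r(B+\lambda)+9\lambda K$. Since $r\le K$, the overhead is at most $B+10\lambda=O(\log n)$. □

### 5.3 Exact: Hardness

THEOREM 5.5 (LOWER BOUND). *There is a constant $c>0$ such that the following holds for every fixed $r\ge1$. On DAGs with exact answers, it is NP-hard to approximate within $c\log n$ the least total budget that identifies the target in $r$ phases without error. The same holds for the per-phase budget, and when error $n^{-2}$ is allowed.*

The proof is a reduction from set cover (Appendix D). For $b=1$, it shows that the factor in Theorem 5.1 is optimal up to a constant unless P = NP. The same is true of Theorem 4.3 at $\delta=n^{-2}$.

## 6. RELATED WORK

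One-phase identification is the test cover problem [2]. Sequential identification is the decision tree problem, which has logarithmic approximations [3, 5] and matching hardness [6]. Theorem 5.5 adapts the standard set cover reductions for these problems to DAGs.

Later work on graph search gives bounds in terms of graph parameters [7, 8]. For instance, $O(\log_{1+k}n+(d/k)\log_{1+d}n)$ phases of $k$ questions suffice for maximum out-degree $d$ [8]. Such bounds concern the worst graph with those parameters, while ours compare with the optimum on the given graph.

The closest work is on limited adaptivity. Agarwal, Assadi and Khanna [9] and Ghuge, Gupta and Nagarajan [4] compare $r$ rounds with the sequential optimum. For identification, [4] gives an $O(rn^{1/r}\log n)$ ratio in expected cost, in a model where a round may stop early. Chen and Krause [10] compare a greedy policy with the best policy of the same batch size, and pay their logarithmic factor in the number of rounds. We know of no published logarithmic guarantee against the best $r$-phase strategy that keeps $r$ unchanged for general $r$.

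Noisy identification goes back to Chernoff [11]. Gan, Jia and Li [12] give approximations for partially and fully adaptive testing, with ratios that depend on a separation parameter. Greedy maximization of mutual information is a known batch rule [13, 14]. What Theorem 4.1 adds is its comparison with all strategies that have equally many phases.

Several tools are borrowed. Running an optimal strategy on majority answers is classical in exact learning [15]. Changing measure to a reference model through Hellinger distance is used by Foster et al. [16], and Lemma 3.5(a) is an elementary version of their subadditivity inequality. Square-root posteriors appear in [17]. Algorithm 3 uses Winnow-style updates [18] and potential-based online rounding as in [19].

## 7. CONCLUSIONS AND FUTURE WORK

For a single target, an optimizer can keep the number of phases of the best strategy while increasing its budgets by only a logarithmic factor. With exact answers, this takes polynomial time for all $r$. With known independent noise, it takes time polynomial in the input and $K$ in two regimes: constant error for all $r$, and inverse-polynomial error for fixed $r$.

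We have not obtained overhead $O(\log n)$, error $n^{-2}$ and polynomial time for unbounded $r$ simultaneously under noise. Our lower bound does not cover constant error. Algorithm 3 has a large polynomial running time, and we report no experiments. Unknown or correlated worker errors are a further open direction.

# APPENDIX

## A. Proof of Lemma 3.5

(a) Reveal the answers one at a time, and charge $D_q(v,h_t)$ for asking $q$ in phase $t$. *Interrupt* the run just before the total charge would exceed $a$. Apply this rule both to the rehearsal and to the real run on $v$.

The *affinity* of two distributions is $\sum_o\sqrt{P(o)Q(o)}$. Fix the random choices of $\sigma$. We claim that from any common history with unused allowance $s$, the two continuations have affinity at least $1-s$. This is clear if the run ends there. If the next charge is $D\le s$, backward induction gives affinity at least
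$$(1-D)\bigl(1-(s-D)\bigr)\ge1-s.$$

Affinity $\rho$ implies total variation distance at most $\sqrt{1-\rho^2}$. The two runs with interruption are therefore within distance $\sqrt{2a}$. This persists after averaging over the random choices.

The expected total charge of the uninterrupted rehearsal is $L(v)$. So it is interrupted with probability at most $L(v)/a$. For any set of outputs, its probability in the rehearsal thus exceeds its probability in the real run by at most $L(v)/a+\sqrt{2a}$.

(b) Let $v$ be uniform in a set of at least $2b$ nodes. The rehearsal's list does not depend on $v$, so it contains $v$ with probability at most $1/2$. The real list contains $v$ with probability at least $2/3$. Part (a) with $a=1/288$ gives
$$1/6\le288\,\mathbb E L(v)+1/12,$$
and hence $\mathbb EL(v)\ge\gamma$. □

## B. Noisy Answers

### B.1 Proof of Theorem 4.1

First consider an idealized algorithm. It has no limit on the total, and any inaccurate estimate is replaced by the true gain. Each question that it adds has gain at least $3\theta/4$, and within $\theta/2$ of the largest gain.

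Let $I_t$ be the sum of the gains of the questions added in phase $t$. By the chain rule, $I_t$ is the information carried by that batch given the history, and $\sum_t\mathbb EI_t\le H$. The expected number of questions is thus at most $2H/\theta$. By Markov's inequality, the limit in step 3 is exceeded with probability at most $\varepsilon/4$.

The gain of $q$ equals the entropy of its answer given the batch's answers, minus the entropy of its answer given the target. So gains can only decrease as the batch grows. When a batch is closed, every question has gain at most
$$2\theta+I_t/m.\tag{3}$$
Indeed, either all estimates are at most $\theta$, or one of the $m$ chosen questions had gain at most $I_t/m$. After an empty batch, (3) continues to hold in all later phases with $I_t=0$.

Let $h_t^q$ be the posterior predictive distribution of the answer to $q$ after phase $t$. Generate the output by rehearsing $\sigma$ on $h_1,\dots,h_r$.

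Condition on the history before phase $t$ and on the choice of its batch. This determines $x_t$. With $v$ the random target, the final gain of $q$ equals $\mathbb E\,\mathrm{KL}(P_v^q\,\|\,h_t^q)$, which is at least $\mathbb ED_q(v,h_t)$. By (3),
$$\mathbb EL(v)\le\sum_t\mathbb E\bigl[\,|x_t|(2\theta+I_t/m)\bigr]\le2\theta K+kH/m\le3\varepsilon^3/512.$$
Apply Lemma 3.5(a) with $a=\varepsilon^2/32$, conditionally on $v$ and all the references, and average. The total variation distance is at most $3\varepsilon/16+\varepsilon/4<\varepsilon/2$.

Finally, a gain is the expectation, over simulated answers to the batch, of a computable number in $[0,\ln n]$. The actual algorithm makes polynomially many estimates. By Hoeffding's inequality, polynomially many simulations make them all accurate with probability $1-\varepsilon/4$. The actual and idealized algorithms then differ with probability at most $\varepsilon/2$. □

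### B.2 Proof of Corollary 4.2

For any prior, use Theorem 4.1 with $H=\ln n$ and $\varepsilon=0.01$. It gives an $r$-phase strategy with overhead $O(\log n)$ whose $b$-node list succeeds with average probability at least $2/3-0.01$.

We use the following guarantee of multiplicative weights [20]. Against any loss vectors in $[0,1]^V$, it produces $O(\log n)$ successive distributions on $V$ whose average loss exceeds that of the best node by at most $0.03$.

Use these distributions as priors. As the loss of $v$, take the success probability on $v$ of the corresponding strategy, estimated within $0.01$ by simulation. All estimates can be made accurate with probability $1-\delta/2$. A uniformly random one of these strategies then succeeds on each target with probability at least $2/3-0.06>0.6$.

Run $O(\log(1/\delta))$ independent copies of this mixture side by side. Output the nodes that occur in more than half of the lists. There are fewer than $2b$ such nodes. By Hoeffding's inequality, they include the target with probability at least $1-\delta/2$. □

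### B.3 Proof of Theorem 4.3

In steps 1 and 4, round each $D_q(v,u)$ upward to a rational number, by at most $\gamma/(2K)$. The program remains feasible, and each deviation grows by at most $\gamma/2$. For each sequence $u_1,\dots,u_r$, the constraints on sets can be checked by sorting the deviations. The ellipsoid method therefore solves the program in the stated time.

Fix the target $v$. Let $\Lambda_t(u)$ be the likelihood ratio of $u$ to $v$ on the answers through phase $t$. Put
$$Z_t=\sum_u\sqrt{\Lambda_t(u)},\qquad d_t(u)=\sum_qx_t(q)D_q(v,u),$$
where $x_t$ is the vector used in phase $t$ and the distances are unrounded. Then $Z_0=n$ and $Z_t\ge1$. Ignore aborts for the moment.

One answer to $q$ multiplies $\sqrt{\Lambda(u)}$ by a factor of expectation $1-D_q(v,u)$. The Poisson generating function gives
$$\mathbb E\bigl[\sqrt{\Lambda_t(u)}\mid\text{past}\bigr]=\sqrt{\Lambda_{t-1}(u)}\;e^{-\lambda d_t(u)}.$$
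The node $u_t$ equals $u$ with probability $\sqrt{\Lambda_t(u)}/Z_t$. Therefore
$$\mathbb E\bigl[Z_te^{\lambda d_t(u_t)}\mid\text{past}\bigr]=\sum_ue^{\lambda d_t(u)}\,\mathbb E\bigl[\sqrt{\Lambda_t(u)}\mid\text{past}\bigr]=Z_{t-1}.$$
So $Z_t\exp\bigl(\lambda\sum_{s\le t}d_s(u_s)\bigr)$ is a martingale, and $\mathbb Ee^{\lambda L(v)}\le n$. It follows that
$$\Pr[L(v)\ge\gamma/2]\le ne^{-\lambda\gamma/2}\le\delta/8.$$

Outside this event, the rounded deviation of $v$ is below $\gamma$. If $v$ were not output, then $v$ and the $2b-1$ output nodes would violate a constraint of the program.

It remains to bound aborts. A Poisson variable $J$ of mean $\mu$ has $\mathbb E2^J=e^\mu$. Applying this phase by phase, the total count exceeds $3\lambda K$ with probability at most $(e/8)^{\lambda K}\le e^{-\lambda}$. The same bound holds for each phase. So the algorithm aborts with probability at most $(r+1)e^{-\lambda}\le\delta/4$. The remaining allowance covers sampling with finite precision. □

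## C. Exact Answers

### C.1 The Case $r\ge\ell$

Let $X$ be the current candidate set, and let $h$ be its majority reference. We choose questions one at a time without asking them. Let $W$ be the set of members of $X$ that agree with $h$ on all questions chosen so far.

While $|W|\ge2b$, apply Lemma 3.5(b) with every $h_t=h$. It shows that some question separates at least a $\gamma/K$ fraction of $W$ from $h$. Choose such a question. After at most $K/\gamma$ choices, either $|W|<2b$ or $|W|\le|X|/2$.

Now ask the chosen questions. If all answers agree with $h$, the candidates are $W$. Otherwise some answer is a minority answer, and at most $|X|/2$ candidates remain. Hence $\ell$ such stages leave fewer than $2b$ candidates, using at most $\ell K/\gamma$ questions.

Spread each stage over $\lfloor r/\ell\rfloor\ge r/(2\ell)$ phases. Since $K\le rk$, each phase has at most $2\ell k/\gamma$ questions. □

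### C.2 Proof of Lemma 5.3

**Addresses.** Fix a node $v$. An *address* gives an epoch number for the root module and, for each phase $t\le r$, one of two instructions:

- stay; or
- exit to the child that contains $v$ and has $\lfloor\log_2(\text{size})\rfloor=j$, and use its epoch number $e$.

By Lemma 5.2(b), an address designates at most one state, in one epoch, for each phase. That state and epoch can be recognized when the epoch begins. Every route of $v$ has an address.

Only polynomially many addresses are needed. There are at most $2^r\le n$ choices of exit phases. The values of $j$ strictly decrease from $\lfloor\log_2n\rfloor$, which gives at most $n$ choices. The root has at most $U_0+2$ epochs.

A child of size $N'$ lives within one epoch of its parent of size $N$. It therefore has at most $1+(N/N')^6\le2^{13(j-j')}$ epochs, where $j>j'$ are the rounded logarithms of the two sizes. Along an address, these bounds multiply to at most $n^{13}$.

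**The potential.** At a state $z$, and for answer vectors $f,g$, put
$$d(f,g)=\sum_{q:\,f(q)\ne g(q)}Y_z(q).$$
Let $I(f,g)$ be $1$ if $f$ and $g$ agree on $S_z$, and $0$ otherwise.

For each $v$ and each address, we define factors $M_1,\dots,M_r$. The factor $M_t$ equals $1$ until the designated epoch of the designated state $z$ of phase $t$ begins. It is frozen when that epoch ends or $z$ is deleted. In between it is defined as follows, where $C_z$ is the population of $z$ and $N$ is the size of its module.

- If the instruction is to stay, let $h$ be the reference of the part containing $v$. Then
$$M_t=I(v,h)\,e^{\lambda d(v,h)}.$$
- If the instruction is to exit and the designated child does not yet exist, then
$$M_t=\frac1N\sum_{u\in C_z}I(v,u)\,e^{\lambda d(v,u)}.$$
- Once that child exists, with population $C'$ and reference $h$,
$$M_t=\frac{|C'|}{N}\,I(v,h)\,e^{\lambda d(v,h)/2}.$$

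With the same conventions for starting and freezing, put $R_t=2^{|S_z|}e^{-\lambda|Y_z|}$. Let $\Psi$ be the sum of $\prod_tM_t+\sum_tR_t$ over all nodes and addresses. Initially $\Psi$ is polynomial in $n$.

**Changes of the potential.** When an epoch begins, we have $Y_z=0$ and $S_z=\emptyset$, so no term increases.

Creating a child does not increase $M_t$ either. At that moment, every $u\in C'$ agrees with $v$ on $S_z$. Wherever $v$ differs from the majority $h$, it differs from at least half of $C'$. So the average of $d(v,u)$ over $C'$ is at least $d(v,h)/2$, and Jensen's inequality gives the claim.

Now suppose that $Y_z(q)$ is raised by $\Delta$. Imagine adding $q$ with probability $p=1-e^{-\lambda\Delta}$. If $f(q)\ne g(q)$, the expression $I(f,g)e^{\lambda d(f,g)}$ vanishes with probability $p$ and is otherwise multiplied by $e^{\lambda\Delta}$. Its expectation is unchanged. With $\lambda/2$ in the exponent, its expectation can only fall. The term $R_t$ is multiplied in expectation by at most $(1+p)e^{-\lambda\Delta}\le1$.

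At most one factor of each product concerns $z$. Thus $\Psi$ does not increase in expectation, and one of the two decisions does not increase it at all.

Our rule evaluates both outcomes within $1/2$ and takes the smaller value. This takes polynomial time, since the weights are $O(k)$ and have polynomial bit length. Each decision increases $\Psi$ by at most $1$. The number of decisions is bounded by a polynomial that does not depend on $\lambda$. Hence $\Psi\le n^c$ throughout, for an absolute constant $c$. Set $\lambda=8(c+1)\ell/\gamma$.

**Conclusion.** Consider the address of the current route of $v$. By Lemma 5.2(a), all its indicators equal $1$. The size ratios at its exits telescope to at least $1/n$. Therefore
$$\frac1n\exp\Bigl(\frac\lambda2\sum_{t}\sum_qY_{z_t}(q)D_q(v,h_t)\Bigr)\le n^c.$$
Together with (2), this gives the first inequality of the lemma. Similarly, $R_t\le n^c$ gives
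$$|S_{z_t}|\le\lambda|Y_{z_t}|/\ln2+c\ell\le3\lambda|y_{z_t}|+\lambda.\qquad□$$

### C.3 Proof of Lemma 5.4

Let $z$ be a state in phase $t\le r$. The path from the root to $z$ determines references $h_1,\dots,h_{t-1}$, and these do not change while $z$ exists. Let $x_z$ be the resulting vector $x_t$ of the rehearsal of $\sigma$. Define
$$\Phi_z=\frac1\eta\sum_q\bigl(x_z(q)\ln y_z(q)-y_z(q)\bigr),$$
and freeze this value when $z$ is deleted.

**Every step makes progress.** For $0\le s\le1/2$ we have $\ln(1-s)\ge-2s$ and $\ln(1+s)\ge s/2$. A demotion therefore increases $\sum_z\Phi_z$ by at least
$$\sum_tp_t|y_{z_t}|-2\sum_tp_t|x_{z_t}|\ge3-2=1.$$
A promotion increases it by at least
$$\frac12\sum_{t,q}x_{z_t}(q)a_t(q)-\sum_{t,q}y_{z_t}(q)a_t(q)\ge\frac\gamma2-\frac\gamma4.$$
Here we applied Lemma 3.5(b) to $W$, and averaged Lemma 5.3 over $W$.

**Every module absorbs limited progress.** Since $0\le x_z(q)\le1$, we always have $\Phi_z\le0$. At creation,
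$$\Phi_z\ge-(k\ln n+1)/\eta\ge-4\ell T.$$
A module has at most $B\ell$ states. Suppose that $U\le U_0+1$ steps have been taken. Let $\Theta$ be the sum of the epoch lengths $T$ of all modules created so far, counting each module once. Then
$$U\gamma/4\le4B\ell^2\,\Theta.\tag{4}$$

**The modules are small in total.** Consider one epoch of a module of size $N$. Each member of its population belongs to at most $\ell$ of its states. By Lemma 5.2(b), the children of one state that contain this member have total size at most $2N/B$.

Summing over members shows that the sizes $N'$ of all children created in the epoch satisfy $\sum(N')^2\le2\ell N^2/B$. Since $N'\le N/B$,
$$\sum k(N')^6\le\beta T,\qquad\text{where }\beta=2\ell/B^5\le1/2.$$

A module that takes $U'$ steps has at most $1+U'/T$ epochs. Its children therefore contribute at most $\beta(T+U')$ to $\Theta$. Each step belongs to at most $r+1\le\ell$ modules. Thus
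$$\Theta\le kn^6+\beta(\Theta+\ell U),\qquad\text{so}\qquad\Theta\le2kn^6+2\beta\ell U.$$
Substituting in (4) gives
$$U\gamma/4\le8B\ell^2kn^6+16(\ell/B)^4\,U.$$
Since $16(\ell/B)^4=1/65536<\gamma/8$, we obtain $U\le64B\ell^2kn^6/\gamma=U_0$. □

## D. Proof of Theorem 5.5

For some constant $c'>0$, it is NP-hard to approximate set cover within $c'\log M$, where $M$ is the size of the instance [21]. Take $M$ disjoint copies of an instance. This preserves the gap and makes the optimum $\tau$ at least $M$. Give the elements distinct binary names of length $O(\log M)$.

We build a DAG from *core*, *test* and *code* nodes.

- For $r=1$, the core has two nodes $e,e'$ for each element $e$. Each set $S$ has a test with edges to the nodes $e\in S$. Each bit position $i$ has a test with edges to both $e$ and $e'$ whenever bit $i$ of $e$ is $1$.
- For $r\ge2$, the core has one node per element, and a node $o$ with edges to all of them. Each set $S$ has a test with edges to its elements. Each pair $(S,i)$ has a test with edges to the elements of $S$ whose bit $i$ is $1$.

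In both cases add $2g=O(\log M)$ code nodes, where $g\ge2$ and $\binom{2g}{g}$ is at least the number of tests. Every code node has edges to the whole core. Every test receives edges from its own set of $g$ code nodes.

On the code nodes, a core target gives $2g$ YES answers, a test gives $g$, and a code node gives one. These answers identify every target outside the core. They do not distinguish core targets from each other. The DAG has $n=\mathrm{poly}(M)$ nodes.

**One phase.** The code nodes, the bit tests and an optimal cover identify every target, using $\tau+O(\log n)$ questions.

Conversely, every pair $e,e'$ must be separated. Only $e$, $e'$ and the sets containing $e$ do so. The pairs separated by any one question lie within one set, so at least $\tau$ questions are needed.

**At least two phases.** Spread the code nodes and an optimal cover over the first $r-1$ phases. If the target is in the core and the whole cover answers NO, the target is $o$. If some set $S$ answers YES, the tests $(S,i)$ finish the search in phase $r$. This uses $\tau+O(\log n)$ questions in total, and at most $2\tau/r+O(\log n)$ per phase.

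Conversely, on target $o$ the strategy must exclude every element. The node $o$ and the code nodes exclude none. Any other question excludes only elements of one set. So at least $\tau$ questions are needed, and some phase has at least $\tau/r$.

For fixed $r$ and large $M$, the two optimal budgets are therefore within a factor $3$ of $\tau$ and $\tau/r$, respectively. This proves the hardness for error $0$.

Finally, consider a randomized strategy with error at most $n^{-2}$. By a union bound, it is correct on all targets simultaneously for some choice of its random bits. Allowing this error therefore changes neither optimum. □
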